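# False fixed points of the multiplicative Schwarz method for the linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplicative Schwarz method stops when a sweep returns its starting vector. With overlap, this vector need not solve the complementarity problem, even for a nonsymmetric positive definite matrix. We fix a sparsity graph and an ordered covering of its nodes, and allow any number of unknowns at each node. We prove that false fixed points are absent for all P-matrices if and only if an explicit digraph of overlaps is acyclic. If it is, the change over one sweep bounds the error. If it is not, then for suitable numbers of unknowns per node there is an open set of positive definite problems on which the method converges to a wrong vector from an open set of starting vectors. For full matrices the criterion is the existence of a noncrossing join tree. For linear systems we also obtain a criterion for the restricted Schwarz methods.

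## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $\phi,F\in\mathbb R^n$, the linear complementarity problem (LCP) asks for $x\in\mathbb R^n$ with
$$x\ge\phi,\qquad Ax-F\ge0,\qquad (x-\phi)^T(Ax-F)=0. \tag{1.1}$$
We include the case $\phi=-\infty$, which is the linear system
$$Ax=F. \tag{1.2}$$

The multiplicative Schwarz method solves these problems on overlapping subdomains, one after another. For (1.2), it converges on every covering when $A$ is an $M$-matrix [1] or an $H$-matrix [2]. Yang and Li [3] proved convergence for (1.1) with an $H$-matrix having positive diagonal, by treating the method as a multiplicative multisplitting. Their algorithm stops when a sweep reproduces its starting vector. For their matrices, convergence justifies this test. For other matrices the test can fail, because later subdomains may undo the corrections of earlier ones.

**Example 1.1.** Let $1<\gamma<2$, $\phi=0$, $F=(1,1,1)^T$ and
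$$A=\begin{pmatrix}1&\gamma&0\\0&1&\gamma\\ \gamma&0&1\end{pmatrix},\qquad I_1=\{1,2\},\quad I_2=\{2,3\},\quad I_3=\{3,1\}.$$
The matrix is positive definite, and each component of the solution is $1/(1+\gamma)$. Put $h(u)=\max(0,1-\gamma u)$. One sweep maps $x$ to $(h^5(x_3),h^4(x_3),h^6(x_3))^T$, where powers denote iteration. The map $h$ multiplies the distance from $1/(1+\gamma)$ by $\gamma$ until it returns $0$, and then alternates between $0$ and $1$. So whenever $x_3^0\ne1/(1+\gamma)$, the method stops after finitely many sweeps at $(1,0,0)^T$ or $(0,1,1)^T$. Neither is the solution.

The purpose of this paper is to determine the coverings on which this cannot happen.

For (1.2), the question is whether the Schwarz preconditioner is nonsingular. For nonlinear preconditioning, it is whether the preconditioned and original problems are equivalent. Positive answers are known for particular coverings. Tang [4] and Atenekeng Kahou, Kamgnia and Philippe [5] treated chains of subdomains with nonsingular overlap blocks. Liu and Keyes [6] treated nonlinear problems without overlap, and Liu, Gao, Yu and Keyes [7] extended this theory to several overlapping structures. To our knowledge, no necessary and sufficient condition on the covering has been given.

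We give one for every sparsity graph and ordered covering, with the number of unknowns per node left free. It can be tested in polynomial time. It shows that strips with separated overlaps are safe in every order, while overlapping cross points are unsafe in every order. Safety means that fixed points are solutions; it does not imply convergence.

Section 2 introduces the overlap digraph. Section 3 proves an error bound and a determinant formula when it is acyclic. Section 4 constructs attracting false fixed points when it is not. Section 5 applies the criterion to full matrices, strips and cross points. Section 6 treats restricted weights for (1.2).

## 2. Preliminaries

All norms are maximum norms. A *P-matrix* has positive principal minors. We call $A$ *positive definite* if $x^TAx>0$ for all $x\neq0$; symmetry is not assumed. Such matrices are P-matrices. The following facts are standard, and hold also for (1.2).

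**Lemma 2.1** ([8, 9]). *Let $A$ be a P-matrix. Then $c(A)=\min_{\|v\|=1}\max_i v_i(Av)_i$ is positive, and (1.1) has a unique solution $x^*$. The solutions for two right-hand sides $F,F'$ and the same $\phi$ differ in norm by at most $\|F-F'\|/c(A)$.*

Let $G$ be a finite undirected graph with node set $S$. Each node carries a block of unknowns. A matrix has *pattern $G$* if its blocks $A_{jk}$ vanish for distinct nonadjacent nodes. Statements about all matrices with pattern $G$ refer to all block sizes. For $K\subset S$, let $A_K$ be the principal submatrix on the unknowns of $K$, with $\det A_\emptyset=1$.

An *ordered covering* is a sequence $I_1,\dots,I_m$ of subsets with union $S$. Repeated and empty subsets are allowed. For a P-matrix, Lemma 2.1 shows that the following method is well defined.

**Algorithm 1** (Multiplicative Schwarz method).

Step 1: Choose $x^0$ and put $\nu:=0$.

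Step 2: Put $z^0=x^\nu$. For $t=1,\dots,m$, let $z^t$ agree with $z^{t-1}$ outside $I_t$ and satisfy
$$z^t_{I_t}\ge\phi_{I_t},\qquad (Az^t-F)_{I_t}\ge0,\qquad (z^t-\phi)_{I_t}^T(Az^t-F)_{I_t}=0.$$

Step 3: Put $x^{\nu+1}=z^m$. Stop if $x^{\nu+1}=x^\nu$. Otherwise increase $\nu$ by one and go to Step 2.

Write $\Phi(z^0)=z^m$. The sweep is *closed* if $z^m=z^0$, and *constant* if all $z^t$ coincide. It is constant exactly when $z^0=x^*$. A fixed point of $\Phi$ other than $x^*$ is called *false*. For (1.2), $\Phi(x)-x^*=T(x-x^*)$, where
$$T=(I-P_m)\cdots(I-P_1),\qquad P_t=R_t^TA_{I_t}^{-1}R_tA,$$
and $R_t$ is the restriction to $I_t$.

For a node $j$, let $\Lambda_j=\{t:j\in I_t\}$. Let $\tau_j(t)$ be the first member of $\Lambda_j$ in the list
$$t,\ t-1,\ \dots,\ 1,\ m,\ \dots,\ t+1. \tag{2.1}$$
Thus $\tau_j(t)$ is the step that last wrote to node $j$, counting cyclically. An individual unknown inherits $\Lambda$ and $\tau$ from its node.

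**Definition 2.2.** An *overlap* is a pair $(\{s,t\},K)$, where $s\ne t$ and $K$ is a connected component of the subgraph induced by $I_s\cap I_t$. Let $\partial K$ be the set of nodes outside $K$ with a neighbor in $K$. For every $k\in\partial K$ with $\tau_k(s)\neq\tau_k(t)$, draw an arc from $(\{s,t\},K)$ to the overlap $(\{\tau_k(s),\tau_k(t)\},K')$ with $k\in K'$. This defines the *overlap digraph* $\Gamma$.

The digraph has at most $\binom m2|S|$ vertices, so its acyclicity can be tested in polynomial time.

A *closed walk* is a sequence $w=(j_1,\dots,j_p)$ in which cyclically consecutive nodes are equal or adjacent. Put
$$\sigma_w=\tau_{j_1}\tau_{j_p}\cdots\tau_{j_2}:\Lambda_{j_1}\to\Lambda_{j_1},\qquad \Lambda_w=\bigcap_l\Lambda_{j_l},$$
and let $f(w)$ be the number of fixed points of $\sigma_w$.

**Lemma 2.3.**

(i) *If $\Gamma$ is acyclic, then $f(w)=\max(1,|\Lambda_w|)$ for every closed walk $w$.*

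(ii) *If $\Gamma$ has a cycle, some closed walk has $f(w)\ge2$ and $\Lambda_w=\emptyset$, and visits each node $j$ at most $|\Lambda_j|(|\Lambda_j|-1)$ times.*

**Proof.** Call $(j,s,t)$ a *state* if $s,t\in\Lambda_j$ are distinct. It belongs to the overlap of $\{s,t\}$ containing $j$. A step from $j$ to $k$ takes it to $(k,\tau_k(s),\tau_k(t))$, provided the last two entries remain distinct. If $k\in I_s\cap I_t$, the pair and the overlap are unchanged. Otherwise the pair changes, and the step follows an arc of $\Gamma$.

(i) Let $s,t$ be distinct periodic points of $\sigma_w$. Repeating $w$ takes $(j_1,s,t)$ along a closed path of states. This path uses no arc of $\Gamma$, so $s,t\in\Lambda_w$. Every element of $\Lambda_w$ is fixed by $\sigma_w$. Hence $f(w)=|\Lambda_w|$ if there are at least two periodic points. Otherwise there is exactly one, it is fixed, and $|\Lambda_w|\le1$.

(ii) The sets $K$ are connected, so a cycle of $\Gamma$ lifts to a path of states. After at most two turns the ordered pair returns. The resulting closed path contains a simple cycle of states along which the pair changes. Let $w$ be its sequence of nodes. Then $f(w)\ge2$, and the bound on visits holds.

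Suppose $r\in\Lambda_w$, and order the steps as $r,r+1,\dots,m,1,\dots,r-1$. No $\tau_{j_l}$ moves a step forward in this order. So the pair cannot return after a change, a contradiction. □

We use one copy of each unknown for each subdomain containing it, as in Tang's enhanced matrix [4]. For a real or complex matrix $A=(a_{ik})$, define $\widehat A$ on vectors $(y_{i,t})$, $t\in\Lambda_i$, by
$$(\widehat Ay)_{i,t}=\sum_k a_{ik}\,y_{k,\tau_k(t)}.$$
The map $A\mapsto\widehat A$ is linear and takes the identity to the identity.

**Lemma 2.4.** *If every $A_{I_t}$ is nonsingular, then $\det\widehat A=\det(I-T)\prod_t\det A_{I_t}$.*

**Proof.** Let $B$ contain the terms of $\widehat A$ with $\tau_k(t)\le t$. It is block lower triangular in $t$, with diagonal blocks $A_{I_t}$. In each remaining term, $\tau_k(t)$ is the last step of the sweep that writes to $k$. Let $Ry$ collect these last copies, and put
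$$(Nx)_{i,t}=-\sum_{k:\,\tau_k(t)>t}a_{ik}x_k.$$
Then $\widehat A=B-NR$. The equation $By=Nx$ describes the sweep for $Az=0$ started at $x$, so $T=RB^{-1}N$. Therefore
$$\det\widehat A=\det B\,\det(I-B^{-1}NR)=\det B\,\det(I-T).\qquad\square$$

## 3. The multiplicative Schwarz method on acyclic coverings

In this section $\Gamma$ is acyclic and $A$ is a P-matrix with pattern $G$. We first show that a nearly closed sweep is nearly constant. Let
$$L=\|A\|\big/\min_{\emptyset\ne K\subset S}c(A_K),\qquad C=2(L+L^2+\dots+L^{\ell+1}),$$
where $\ell$ is the greatest number of arcs in a path of $\Gamma$, or $0$ if $\Gamma$ is empty.

**Lemma 3.1.** *Every sweep satisfies $\|z^t-z^m\|\le(1+C)\Delta$ for $1\le t\le m$, where $\Delta=\|z^m-z^0\|$.*

**Proof.** If $\tau_k(t)\le t$, then $z_k^t=z_k^{\tau_k(t)}$. Otherwise $z_k^t=z_k^0$ and $z_k^{\tau_k(t)}=z_k^m$. In both cases,
$$\|z_k^t-z_k^{\tau_k(t)}\|\le\Delta. \tag{3.1}$$

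For an overlap $\omega=(\{s,t\},K)$, put $e(\omega)=\|z_K^s-z_K^t\|$. Both $z^s_K$ and $z^t_K$ solve an LCP with matrix $A_K$. The right-hand sides differ only through the values on $\partial K$. Lemma 2.1 and (3.1) give
$$e(\omega)\le L\max_{k\in\partial K}\|z_k^s-z_k^t\|\le L\Big(2\Delta+\max_{\omega\to\omega'}e(\omega')\Big),$$
where an empty maximum is zero. Induction from the sinks of $\Gamma$ yields $e(\omega)\le C\Delta$.

Finally, $z_k^m=z_k^{\tau_k(m)}$. The steps $\tau_k(t)$ and $\tau_k(m)$ either coincide or have an overlap containing $k$. Another use of (3.1) proves the claim. □

**Theorem 3.2.** *If $\Gamma$ is acyclic and $A$ is a P-matrix with pattern $G$, then for all $F$, $\phi$ and $x$,*
$$\|x-x^*\|\le\big(1+L(1+C)\big)\,\|\Phi(x)-x\|.$$

**Proof.** Start the sweep at $x$, and put $r_j=(Az^{\tau_j(m)}-F)_j$ for each node $j$. Since $z^m_j=z_j^{\tau_j(m)}$, the vectors $z^m-\phi$ and $r$ are nonnegative and complementary. (For (1.2), $r=0$.) So $z^m$ solves the problem with right-hand side $F'=Az^m-r$. Lemma 3.1 gives $\|F'-F\|\le\|A\|(1+C)\Delta$. Lemma 2.1 then gives $\|z^m-x^*\|\le L(1+C)\Delta$. □

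For $Q\subset\{1,\dots,m\}$, let $I_Q=\bigcap_{t\in Q}I_t$, with $I_\emptyset=S$. The next formula resembles those for matrices with sparse inverses [10]. Its proof uses the familiar expansion of a determinant over closed walks; see, e.g., [11].

**Theorem 3.3.** *If $\Gamma$ is acyclic and $A$ is a P-matrix with pattern $G$, then*
$$\det(I-T)=\prod_{Q\subset\{1,\dots,m\}}\big(\det A_{I_Q}\big)^{(-1)^{|Q|}}. \tag{3.2}$$

**Proof.** First let $A=I-J$ with $J$ small. Expanding $\log\det(I-\widehat J)$ in traces gives
$$\log\det\widehat A=-\sum_{p\ge1}\frac1p\sum_{i_1,\dots,i_p}J_{i_1i_2}\cdots J_{i_pi_1}\,f(w), \tag{3.3}$$
where $w$ is the sequence of nodes of the unknowns $i_1,\dots,i_p$. Only closed walks contribute. If $f(w)$ is replaced by the indicator that $w$ lies in $K$, the right-hand side becomes $\log\det A_K$.

By Lemma 2.3(i),
$$f(w)=|\Lambda_w|+\sum_{Q\subset\Lambda_w}(-1)^{|Q|}.$$
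Moreover, $Q\subset\Lambda_w$ means that $w$ lies in $I_Q$. Thus $\det\widehat A$ equals $\prod_t\det A_{I_t}$ times the right-hand side of (3.2). This is an identity of rational functions in the permitted entries, so it holds for every P-matrix with pattern $G$. Lemma 2.4 completes the proof. □

## 4. False fixed points

We now show that acyclicity is necessary. We first construct a linear system with a false fixed point, and then use obstacles to make that point attracting.

The first lemma applies Hurwitz's theorem at the boundary of the positive definite matrices, a device familiar from polynomials with the half-plane property [12]. In this lemma a node may carry no unknowns.

**Lemma 4.1.** *Let $J_0,J_1$ be irreducible doubly stochastic matrices with pattern $G$ and the same block sizes $d_j\ge0$. Suppose that the eigenvalue $1$ has different algebraic multiplicities in $\widehat J_0$ and $\widehat J_1$. Then $I-T$ is singular for some real positive definite matrix with pattern $G$ and block sizes $\max(1,2d_j)$.*

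**Proof.** For $\zeta\in\mathbb C$, let $J_\zeta=(1-\zeta)J_0+\zeta J_1$. Factor the largest possible power of $\varepsilon$ from the polynomial
$$g(\varepsilon,\zeta)=\det\big((1+\varepsilon)I-\widehat J_\zeta\big)=\varepsilon^r\big(g_0(\zeta)+\varepsilon g_1(\varepsilon,\zeta)\big),\qquad g_0\not\equiv0.$$
The eigenvalue $1$ of $\widehat J_\zeta$ has multiplicity $r$ whenever $g_0(\zeta)\ne0$. Hence $g_0(\zeta_0)=0$ for some $\zeta_0\in\{0,1\}$. By Hurwitz's theorem, $g$ has zeros $(\varepsilon,\zeta)$ with $\varepsilon>0$ arbitrarily close to $(0,\zeta_0)$.

For every $\zeta$, both $I-J_\zeta$ and its adjoint annihilate the vector $\mathbf 1$ of ones. At $\zeta_0$, the Hermitian part of $I-J_\zeta$ is positive definite on $\mathbf 1^\perp$, by irreducibility. This remains true near $\zeta_0$. We can therefore choose a zero of $g$ for which
$$X+\mathrm iY=(1+\varepsilon)I-J_\zeta\qquad(X,Y\text{ real})$$
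has a positive definite Hermitian part.

Place the real and imaginary parts of each unknown at the same node. Then
$$A=\begin{pmatrix}X&-Y\\Y&X\end{pmatrix}$$
is positive definite with pattern $G$, and $\widehat A$ is singular. Give each empty node one uncoupled unknown with diagonal entry $1$, and apply Lemma 2.4. □

Let $q=\max_j|\Lambda_j|$.

**Lemma 4.2.** *If $\Gamma$ has a cycle, then $I-T$ is singular for some positive definite matrix with pattern $G$ and at most $2q(q-1)$ unknowns per node.*

**Proof.** Take $w=(j_1,\dots,j_p)$ from Lemma 2.3(ii), and place a separate unknown $x_l$ at $j_l$ for each $l$. Define the cyclic shift $(J_0x)_l=x_{l+1}$, and put $J_1=(J_0+J_0^T)/2$.

The matrix $\widehat J_0$ represents a map of a finite set into itself. The multiplicity of its eigenvalue $1$ is the number of cycles of this map. This is the number of periodic orbits of $\sigma_w$, which is at least two.

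The matrix $\widehat J_1$ is stochastic, so its eigenvalue $1$ is semisimple. Let $\widehat J_1y=y$ with $y$ real. Put
$$M=I-J_1,\qquad z_k^t=y_{k,\tau_k(t)},\qquad z^0=z^m.$$
Then $d^t=z^{t-1}-z^t$ is supported in $I_t$, and $Mz^t$ vanishes there. Since $M$ is symmetric,
$$(z^{t-1})^TMz^{t-1}-(z^t)^TMz^t=(d^t)^TMd^t.$$
The left-hand sides sum to zero. As $M$ is positive semidefinite with kernel spanned by $\mathbf1$, each $d^t$ is a multiple of $\mathbf 1$. But $\Lambda_w=\emptyset$, so each $d^t$ has a zero component. Thus all $z^t$ equal one vector in $\ker M$, and $y$ is constant.

The eigenvalue $1$ of $\widehat J_1$ is therefore simple, and Lemma 4.1 applies. □

**Lemma 4.3.** *Suppose $I-T$ is singular for a positive definite $A$ with pattern $G$. After enlarging each block by a factor of at most $2q+1$, there are*

- *a nonempty open set of data $(A',F',\phi')$, taken within pattern $G$, with $A'$ positive definite and $\phi'$ finite, and*
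- *a nonempty open set of starting vectors,*

*for which Algorithm 1 converges to an attracting false fixed point.*

**Proof.** There is a nonconstant closed sweep $z^0,\dots,z^m$ for $Az=0$. Choose $\eta>0$ with $A-\eta I$ positive definite, and fix $0<\delta<\eta/m$. Let $\mu$ be large, and put $\lambda=\mu/(\mu+\delta)$.

*The enlarged problem.* Fix an unknown $i$, and let $v_1<\dots<v_r$ be the distinct values of $z_i^t$. Here $r\le q$. Add unknowns $u_a^+,u_a^-$, $1\le a\le r$, at the same node, and define
$$\psi_i=\sum_{a=1}^r\Big[\frac\mu2(x_i-v_a-u_a^++u_a^-)^2+\frac\delta2\big((u_a^+)^2+(u_a^-)^2\big)+b_a^+u_a^++b_a^-u_a^-\Big].$$
The coefficients are
$$b_a^+=b_{a+1}^-=\tfrac12(\eta/\lambda-r\delta)(v_{a+1}-v_a)\quad(a<r),\qquad b_r^+=b_1^-=1.$$
They are positive and remain bounded as $\mu\to\infty$.

Consider the LCP with residual
$$\big((A-\eta I)x-\kappa,\ 0\big)+\nabla_{(x,u)}\sum_i\psi_i,$$
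where $\kappa$ is chosen below. Take obstacle $0$ for the new unknowns and $v_1-1$ for $x_i$. The matrix of this LCP is positive definite and has pattern $G$.

*A closed sweep.* For fixed $x_i$, solve the complementarity conditions for $u_a^\pm$. With $\xi=x_i-v_a$, we obtain the following three cases, each strictly complementary.

| Range | $(u_a^+,u_a^-)$ | Contribution to $\partial\psi_i/\partial x_i$ |
|---|---|---|
| $-b_a^-<\mu\xi<b_a^+$ | $(0,0)$ | $\mu\xi$ |
| $\mu\xi>b_a^+$ | $\big(\frac{\mu\xi-b_a^+}{\mu+\delta},\,0\big)$ | $\lambda(\delta\xi+b_a^+)$ |
| $\mu\xi<-b_a^-$ | $\big(0,\,\frac{-\mu\xi-b_a^-}{\mu+\delta}\big)$ | $\lambda(\delta\xi-b_a^-)$ |

Let $H_i(x_i)$ be the sum of the contributions. For large $\mu$, at $x_i=v_a$ the term $a$ is in the first case, earlier terms are in the second, and later terms are in the third. Hence
$$H_i(v_{a+1})-H_i(v_a)=\lambda\big(b_a^++b_{a+1}^-+r\delta(v_{a+1}-v_a)\big)=\eta(v_{a+1}-v_a).$$
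We may thus define $\kappa_i$ by $H_i(v_a)=\eta v_a+\kappa_i$ for all $a$.

Extend each $z^t$ by these values of $u$. The $x$-part of its residual is $Az^t$, which vanishes on $I_t$. The extended vectors therefore form a nonconstant closed sweep, with strict complementarity in every subproblem.

*Attraction.* By strict complementarity, the active sets persist under small changes of the data and starting vector. Thus $\Phi$ is affine near the fixed point, with coefficients continuous in the data.

For the unperturbed data, the new unknowns are coupled only within their own node. Their starting values are overwritten without being used. After eliminating them, the linear part of $\Phi$ on $x$ is the matrix $T$ belonging to $A-\eta I+D$. Here $D$ is diagonal, with
$$D_{ii}=H_i'(v_a)=\mu+(r-1)\lambda\delta.$$
As $\mu\to\infty$, we have $\mu^{-1}(A-\eta I+D)\to I$. Scaling a matrix does not change $T$, and $T=0$ for the identity. So the linear part of $\Phi$ has spectral radius less than one for large $\mu$.

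In a suitable norm, $\Phi$ now contracts a small ball around the fixed point into its interior. The same holds for all nearby data. Their fixed points have nonconstant sweeps, by continuity, and so are false. □

**Theorem 4.4.** *Fix $G$ and an ordered covering. The following statements are equivalent, where matrices have pattern $G$ and arbitrary block sizes.*

(a) *The overlap digraph is acyclic.*

(b) *For every P-matrix there is a constant $C'$ such that $\|x-x^*\|\le C'\|\Phi(x)-x\|$ for all $F,\phi,x$.*

(c) *Formula (3.2) holds for every P-matrix.*

(d) *$I-T$ is nonsingular for every positive definite matrix.*

(e) *No LCP with a positive definite matrix has an attracting false fixed point.*

*If (a) fails, then (e) fails on an open set of data with at most $2q(q-1)(2q+1)$ unknowns per node.*

**Proof.** Theorems 3.2 and 3.3 show that (a) implies (b) and (c). Clearly (b) implies (e), and (c) implies (d). If (a) fails, Lemmas 4.2 and 4.3 show that (d) and (e) fail, with the stated block sizes. □

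**Remark 4.1.** The obstacle is essential in (e). For (1.2), the fixed points form an affine space containing $x^*$, so a false one is never attracting.

**Remark 4.2.** The freedom of block sizes cannot be dropped from the necessity statement. Take two adjacent nodes and the covering $\{1\},\{2\},\{1\},\{2\},\{1\},\{2\}$. Its overlap digraph has a cycle. For a real $2\times2$ P-matrix, however, the eigenvalues of $T$ are $0$ and $(a_{12}a_{21}/(a_{11}a_{22}))^3<1$.

## 5. Applications to full matrices, strips and cross points

Place $1,\dots,m$ in order on a circle. A *join tree* is a tree on these points in which every $\Lambda_j$ induces a connected subgraph; the notion comes from acyclic hypergraphs [13]. The tree is *noncrossing* if its edges, drawn as chords, meet only at endpoints.

**Theorem 5.1.** *If $G$ is complete, then $\Gamma$ is acyclic if and only if the ordered covering has a noncrossing join tree.*

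**Proof.** Write $(s,t]$ for the cyclic interval $s+1,\dots,t$. Call a pair $\{s,t\}$ a *cut* if every $\Lambda_k$ meeting both $(s,t]$ and $(t,s]$ contains both $s$ and $t$. The set $\Lambda_k$ meets both intervals exactly when $\tau_k(s)\ne\tau_k(t)$. Since $G$ is complete, an overlap is determined by its pair, and it is a sink exactly when that pair is a cut. We prove both implications by induction on $m$, the case $m=1$ being trivial.

Suppose $\Gamma$ is acyclic. If there are no overlaps, the path $1,\dots,m$ is a noncrossing join tree. Otherwise a sink gives a cut $\{s,t\}$. Consider the subsequence indexed by $(s,t]$, as a covering of its union, and denote its maps by $\tau_k'$.

Each node $k$ of this union has either $\Lambda_k\subset(s,t]$ or $s,t\in\Lambda_k$. In both cases $\tau_k$ preserves $\{s\}\cup(s,t]$, and on this set
$$\pi\tau_k=\tau_k'\pi,$$
where $\pi$ replaces $s$ by $t$ and fixes the other points. An infinite path in the digraph of the subsequence would therefore lift to one in $\Gamma$. So the subsequence is acyclic, as is the one indexed by $(t,s]$. Join their noncrossing join trees by the chord $st$. The result is noncrossing, and it is a join tree because $\{s,t\}$ is a cut.

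Conversely, suppose there is a noncrossing join tree. By Theorem 4.4, it suffices to show that every closed sweep for $Az=0$, with $A$ positive definite, is constant. In the induction, uncovered nodes are allowed and simply keep their values.

Let each point $s$ select the edge to its first tree neighbor in the list $s+1,s+2,\dots$. There are $m$ points and $m-1$ edges, so some edge $st$ is selected from both ends. By this choice and the absence of crossings, $st$ is the only edge between $(s,t]$ and $(t,s]$. Hence $\{s,t\}$ is a cut.

If $\Lambda_k$ misses one of the two intervals, then $z_k^s=z_k^t$. Thus $z^s-z^t$ is supported in $I_s\cap I_t$, where $A(z^s-z^t)$ vanishes. It follows that $z^s=z^t$. Both parts of the sweep are now closed, and both inherit noncrossing join trees. By induction they are constant. □

**Corollary 5.2.** *Let $G$ be arbitrary.*

(i) *Suppose each node lies in at most two subdomains, and $\Lambda_j=\Lambda_k$ whenever $j,k$ are adjacent and $|\Lambda_j|=|\Lambda_k|=2$. Then $\Gamma$ is acyclic for every order of the subdomains.*

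(ii) *Suppose $r\ge3$ subdomains, with distinct indices $t_1,\dots,t_r$, all contain a connected set $Z$. Suppose also that there are nodes $k_l\in\partial Z$ with $\Lambda_{k_l}=\{t_l,t_{l+1}\}$ for $1\le l\le r$, where $t_{r+1}=t_1$. Then $\Gamma$ has a cycle for every order.*

**Proof.** (i) A boundary node of an overlap lies in only one subdomain, so $\Gamma$ has no arcs.

(ii) Restrict the covering to $k_1,\dots,k_r$, and give these nodes the complete graph. A join tree would contain every edge $t_lt_{l+1}$, which is impossible. By Theorem 5.1 the restricted digraph has a cycle. In $G$, the overlap of $\{t_l,t_{l+1}\}$ containing $Z$ contains $k_l$ and has all other $k_{l'}$ on its boundary. Every arc of that cycle therefore occurs in $\Gamma$. □

Part (i) describes strips with separated overlaps. Part (ii) describes the usual overlapping decomposition near a cross point.

**Remark 5.1.** The failure at a cross point can occur for scalar five-point matrices. Order four overlapping boxes as southwest, southeast, northwest, northeast. Suppose the horizontal overlap contains two adjacent grid lines, along which $\Lambda_j$ is first $\{1,3\}$, then $\{1,2,3,4\}$, then $\{2,4\}$.

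Let $w$ run around the perimeter of this two-line strip, starting in the west. Then $\sigma_w$ exchanges $1$ and $3$. Let $U$ be the cyclic shift along $w$ with one sign reversed, extended by zero to the other nodes. On the cycle, $U$ is orthogonal and has no eigenvalue $1$, so $A=I-U$ is positive definite. But $\widehat U$ has the eigenvalue $1$, since an orbit closes after two turns and meets the negative entry twice. Hence $I-T$ is singular.

## 6. Restricted weights for the linear system

The multisplitting method of [3] multiplies each correction by a diagonal matrix $E_t$. In this section we consider (1.2) only. Let $E_t$ be the coordinate projection onto $W_t\subset I_t$, where $\bigcup_tW_t=S$. The iteration matrix becomes
$$T=(I-E_mP_m)\cdots(I-E_1P_1).$$
If the $W_t$ partition $S$, this is the restricted multiplicative Schwarz method [14]. Each node is then written once, so $Tx=x$ exactly when $\sum_tE_tP_tx=0$. In this case $I-T$ is singular exactly when the restricted additive Schwarz preconditioner [15] is singular.

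Redefine $\tau_k(t)$ to be $t$ if $k\in I_t$, and otherwise the first $s$ in (2.1) with $k\in W_s$. Define $\sigma_w$, $f(w)$ and $\widehat A$ with these maps. Lemmas 2.4 and 4.1 and formula (3.3) hold with the same proofs.

**Theorem 6.1.** *For these weights the following are equivalent, where matrices have pattern $G$ and arbitrary block sizes.*

(a) *The number $f(w)$ depends only on the set of nodes visited by the closed walk $w$.*

(b) *$I-T$ is nonsingular for every P-matrix.*

(c) *$I-T$ is nonsingular for every positive definite matrix.*

**Proof.** Under (a), Möbius inversion gives integers $e_K$ such that $f(w)$ is the sum of $e_K$ over all sets $K$ containing the nodes of $w$. As in Theorem 3.3, formula (3.3) gives
$$\det\widehat A=\prod_K(\det A_K)^{e_K}.$$
Lemma 2.4 yields (b), and (b) implies (c).

Assume (c), and let $w,w'$ visit the same nodes. Since $\tau_j^2=\tau_j$, we may insert immediate repetitions until both walks visit each node equally often. They then define two cyclic permutation matrices on the same unknowns, with one unknown per visit. By Lemma 4.1, $\sigma_w$ and $\sigma_{w'}$ have equally many periodic orbits.

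Apply this with $w'$ equal to $w$ repeated $m!$ times. The number of periodic orbits of $\sigma_w$ then equals its number of periodic points, so all these points are fixed. Thus $f(w)$ counts periodic orbits for every $w$, and (a) follows. □

**Corollary 6.2.** *In the situation of Corollary 5.2(ii), suppose the $W_t$ partition $S$ and $k_l\in W_{t_{l+1}}$ for every $l$. Then the restricted additive and restricted multiplicative Schwarz preconditioners are singular for some positive definite block matrix with pattern $G$.*

**Proof.** Let $w$ visit $k_1,\dots,k_r$ cyclically, passing through $Z$ between them. Each passage maps $\{t_l,t_{l+1}\}$ onto $\{t_{l+1},t_{l+2}\}$. So $w$ traversed twice has two fixed points. On the reversed walk, the first passage sends both $t_1$ and $t_2$ to $t_1$, leaving only one fixed point. The two walks visit the same nodes, so Theorem 6.1(a) fails. □
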